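# Parallelizing Any Learner under Partial Observability: Optimal Round Complexity and the Limits of Linear Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many communication rounds $M$ agents need to match a sequential learner in a Partially Observable Markov Decision Process (POMDP). We show that *every* $N$-episode learner, on *every* model class $\mathcal F$ of POMDPs with $S$ hidden states and horizon $H$, can be emulated in $O(SH)$ rounds with polynomially many episodes. The number of rounds is independent of $N$, of $|\mathcal F|$ and of the observation space. No observability, coverage or linear value assumption is made. For polynomially large $M$ and $A$ actions, the optimal worst-case parallel time is $\Theta(SH/\log_A M)$, a factor $S$ more than with observed states. We also show that linear speedup and few rounds, which are compatible when states are observed, are incompatible in general POMDPs. With polylogarithmically many rounds, more than polylogarithmic speedup can require $\widetilde\Omega(N^{3/2})$ episodes, while $\widetilde O(N^2)$ suffice. The main tool is a splicing inequality for low-rank processes that involves no condition number.

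**Keywords:** partially observable Markov decision process, round complexity, linear speedup

## 1 Introduction

A reinforcement learning algorithm chooses each experiment in light of the previous ones. Parallel training gives up most of this adaptivity, because thousands of agents act before any of their data are pooled. In a tabular Markov Decision Process (MDP) little is lost. The states can be explored one layer at a time, so about $H$ rounds suffice for horizon $H$ [2, 3].

Parallel training also works well when the state is hidden [4]. Zhang, Salgia and Chi [1] set out to explain this and to locate the differences from MDPs. They prove linear speedup for a distributed actor-critic method with order $\epsilon^{-2}$ policy updates. Their analysis assumes linear Q-functions, non-degenerate feature and Fisher matrices, and coverage of the optimal policy's sample paths.

The underlying question concerns all algorithms: *if a family of POMDPs can be learned at all, how far can its learning be parallelized?* Layer-by-layer exploration gives no answer. The effect of an early action may become visible only after a long sequence of later actions, which must itself be discovered. Nor can one learn the whole model, since that may take exponentially many episodes [5]. In this work we answer the question up to constant factors.

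### 1.1 Contributions

- *Algorithm:* We give a protocol that takes any sequential learner as a black box and reproduces the distribution of its entire transcript. It uses ordinary episodes, with no resets and no access to hidden states.
- *Complexity:* For models of rank $d$, which is at most the number of hidden states, $O(dH)$ rounds suffice. Parallel time $\Theta(dH/\log_A M)$ is optimal (Theorems 1 and 2). With few rounds, linear speedup is always achievable for observed states (Proposition 1) and can be impossible for hidden states (Theorem 3).
- *Technique:* We compare two models through hybrids that take their past from one model and their future from the other. Errors add along the horizon instead of multiplying, however ill-conditioned the models are.

These results concern samples and rounds. The server's computation is unrestricted.

### 1.2 Related Work

**Partially observable RL.** Polynomial sample complexity is known for weakly revealing POMDPs [6], stable predictive state representations [7], and latent MDPs with a constant number of contexts [8]. Xiong, Wang and Yang [9] obtain few policy switches under an eluder condition that covers undercomplete POMDPs. Their switching times are chosen episode by episode, and their fixed-batch regret has a term proportional to the batch length. General POMDPs satisfy no such condition.

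**Distributed and batched RL.** Round complexity has been studied for tabular MDPs [2, 3, 10], linear MDPs [11] and federated Q-learning [12]. Table 1 places our results among these. We know of no earlier bound in terms of the rank that applies to arbitrary POMDP classes.

| Setting | Learner | Rounds | Total episodes |
|---|---|---|---|
| Tabular MDP [2] | specific | $O(H+\log\log N)$ | $N$ |
| POMDP, linear Q and coverage [1] | specific | $\mathrm{poly}(1/\epsilon)$ | $\epsilon^{-4}$ |
| Observed states (Proposition 1) | any | $H$ | $\widetilde O(N)$ |
| Any rank-$d$ POMDP class (Corollary 1) | any | $\widetilde O(dH)$ | $\widetilde O(N^2)$ |
| Any rank-$d$ POMDP class (Corollary 1) | any | $O(dH/\gamma)$ | $N^{2+\gamma}$ |

Table 1: The last column shows only the dependence on $N$ or $\epsilon$.

**Automata and low-rank sequence models.** Growing a table of prefixes and suffixes from counterexamples is Angluin's idea [13]. It was extended to weighted automata in [14] and studied in parallel form in [15]. Those algorithms use exact queries. Noise-tolerant versions for uncontrolled processes [16, 17] sample continuations of chosen histories, and [17] uses barycentric spanners [18] to remove conditioning assumptions. Our agents cannot choose their observations, so our table is indexed by policies. The splicing inequality is also close in spirit to tensor-train cross approximation [19].

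## 2 Problem Formulation

**Notations.** We write $C,c$ for universal constants and use $\widetilde O,\widetilde\Omega$ to hide polylogarithmic factors. A *weight* is a nonnegative function $w$ on a finite set. It defines the seminorm $\|\phi\|_w=\sum_z w(z)|\phi(z)|$.

**The POMDP Model.** There are $A\ge2$ actions and a finite observation space $\mathcal O$ of arbitrary size. At step $h\in[H]$ the hidden state $s_h$ emits $o_h$, the agent plays $a_h$, and the state moves to $s_{h+1}\sim\mathbb T_h(\cdot|s_h,a_h)$. Rewards are part of the observations. Let $\mathcal Z$ be the set of observation-action pairs, so a trajectory $\tau$ lies in $\mathcal Z^H$. We identify a model $f$ and a history-dependent policy $\pi$ with the functions

$$f(\tau)=\prod_{h}\mathbb P(o_h|o_{1:h-1},a_{1:h-1}),\qquad \pi(\tau)=\prod_h\pi(a_h|o_{1:h},a_{1:h-1}).$$

The law of an episode is $P_f^\pi(\tau)=\pi(\tau)f(\tau)$. Policies of length $h<H$ are weights on $\mathcal Z^h$ in the same way.

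**Definition 1** (Rank [20]). A model has rank at most $d$ if, for every $h$, the matrix $[f(xy)]_{x\in\mathcal Z^h,\,y\in\mathcal Z^{H-h}}$ has rank at most $d$.

Conditioning on $s_{h+1}$ shows that a POMDP with $S$ states has rank at most $S$. A POMDP whose transition kernels have rank $d$ has rank at most $d$, whatever its state space. Our only assumption is that the true model $f$ belongs to a known finite class $\mathcal F$ of models of rank at most $d$. Remark 2 treats infinite classes.

**Distributed Learning.** A *sequential learner* $\mathsf L$ plays $N$ adaptively chosen policies and returns an output. Its *transcript* consists of the policies, the trajectories and the output.

A *protocol* has $M$ agents and $R$ rounds. In each round every agent plays up to $K$ episodes, which may adapt to its own data. The server then pools and shares all data. As in [1], $T=RK$ is the budget per agent, which we call the *parallel time*.

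**Definition 2** (Emulation). A protocol $\delta$-emulates $\mathsf L$ if, for every $f\in\mathcal F$, the law of its output is within total variation distance $\delta$ of the law of the transcript of $\mathsf L$ on $f$.

If $\mathsf L$ finds an $\epsilon$-optimal policy with probability $p$, a $\delta$-emulation finds one with probability at least $p-\delta$.

## 3 Algorithm Design

The protocol, Distributed Splice-and-Audit (DSA), runs $\mathsf L$ against a predictor instead of the environment. The agents then test the predictor in parallel. A failed test produces a counterexample, which is used to design the next experiments.

### 3.1 Splicing

Fix a block length $\ell\in[H]$ and let $L=\lceil H/\ell\rceil$. For $0\le j\le L$, *cut* $j$ lies after step $h_j=\min(j\ell,H)$. It splits a trajectory as $\tau=xy$, with $x=\tau_{\le j}$. Correspondingly,

$$\pi(xy)=\pi_{\le j}(x)\,\pi_{|x}(y).$$

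The *head* $\pi_{\le j}$ is the restriction of $\pi$ to the first $h_j$ steps. The *tail* $\pi_{|x}$ is the policy that $\pi$ follows after the history $x$. A tail can be run after any actual past, by acting as if that past had been $x$.

The server keeps a *pool* of pairs $(\pi^1,\tau^1),\dots,(\pi^k,\tau^k)$. A *random splice* is the following policy.

1. Draw $t,t'\in[k]$ independently and uniformly. Draw $(i,i')$ uniformly from the $3L$ pairs with $0\le i\le i'\le\min(i+2,L)$.
2. Follow $\pi^t$ up to cut $i$, and play uniform actions up to cut $i'$.
3. Finish with the tail of $\pi^{t'}$ after the history $\tau^{t'}_{\le i'}$.

### 3.2 Prediction and Auditing

For a model $g$, let $\mathcal C_j(g)=\mathrm{span}_y\{g(\cdot\,y)\}$ and $\mathcal R_j(g)=\mathrm{span}_x\{g(x\,\cdot)\}$ be its column and row spaces at cut $j$. For each such space $E$, fix a weight $m(E)$ that is a sum of $d$ policies and satisfies $\|\phi\|_\psi\le\|\phi\|_{m(E)}$ for all policies $\psi$ and all $\phi\in E$ (Fact 1). Define

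$$u_j^g=\sum_{t\le k}\pi^t_{\le j}+\lambda\, m(\mathcal C_j(g)),\qquad v_j^g=\sum_{t\le k}\pi^t_{|\tau^t_{\le j}}+\lambda\, m(\mathcal R_j(g)).$$

The terms with the small coefficient $\lambda$ are regularizers and are never played.

**Definition 3** (Covered and novel pairs). A policy $\pi$ is *head-covered* in $g$ if

$$\|\phi\|_{\pi_{\le j}}\le\Gamma\|\phi\|_{u^g_j}\quad\text{for all }0\le j<L,\ \phi\in\mathcal C_j(g).$$

A pair $(\pi,\tau)$ is *tail-covered* in $g$ if

$$\|\phi\|_{\pi_{|\tau_{\le j}}}\le\Gamma\|\phi\|_{v^g_j}\quad\text{for all }0<j\le L,\ \phi\in\mathcal R_j(g).$$

The pair is *novel* for $g$ if either condition fails.

For each policy, the predictor uses a model that fits the data and in which that policy is head-covered. The model may change with the policy. This choice matters: a model that merely fits the data may contain a combination lock that does not exist, and there are exponentially many such locks to refute.

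Given $\Lambda\ge2$ and $\delta\in(0,1)$, put $G=NdHA^\ell/\delta$ and

$$J=\Big\lceil C\Big(dL\Big(1+\frac{\log G}{\log\Lambda}\Big)+\log\frac1\delta\Big)\Big\rceil,\quad \Gamma=d\Lambda,\quad \eta=\frac{\delta}{2N},\quad \alpha=\frac{\eta}{16Ld\Gamma^2A^{2\ell}},$$

$$\lambda=\frac{\alpha}{12Jd},\quad \epsilon_0=\frac{\alpha}{6LJ^2},\quad \beta=\log\frac{16J|\mathcal F|}{\delta},\quad n=\Big\lceil\frac{12\beta}{\epsilon_0^2}\Big\rceil.\tag{1}$$

**Algorithm 1: DSA**

Initialize the pool with one arbitrary pair. For $k=1,\dots,J$:

1. *Splice round.* The agents collect $n$ episodes from independent random splices. Let $\mathcal B_k$ be the set of models whose log-likelihood on these episodes is within $\beta$ of the maximum.
2. *Predict.* For each $\pi$, let $g_k(\pi)$ be the first model in $\mathcal B_k$ in which $\pi$ is head-covered. If there is none, take the first model in $\mathcal B_k$. Put $Q_k^\pi=P^\pi_{g_k(\pi)}$.
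3. *Audit round.* Let $\nu_k$ be the law of the policy in a uniformly random episode of $\mathsf L$, when each policy $\pi$ is answered by a draw from $Q^\pi_k$. The agents collect $n$ real episodes with independent policies from $\nu_k$. Let $\hat f_k$ maximize their likelihood over $\mathcal F$.
4. *Test.* Compute $e_k=\mathbb E_{\pi\sim\nu_k}\|Q_k^\pi-P^\pi_{\hat f_k}\|_1$. If $e_k\le\eta$, **return** a fresh run of $\mathsf L$ against $Q_k$.
5. *Counterexample.* Otherwise draw $(\pi,\tau)$ from $\nu_k(d\pi)\,|Q_k^\pi(\tau)-P^\pi_{\hat f_k}(\tau)|/e_k$ and append it to the pool.

If no iteration returns, output an arbitrary transcript.

## 4 Main Results with Discussion

### 4.1 Every Learner Can Be Parallelized

**Theorem 1** (Emulation in few rounds). *Let $\mathcal F$ be any finite class of models of rank at most $d$, and let $\mathsf L$ be any $N$-episode learner. For all $\ell\in[H]$, $\Lambda\ge2$, $\delta\in(0,1)$ and $M\ge1$, Algorithm 1 $\delta$-emulates $\mathsf L$ with*

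$$R=O\Big(d\Big\lceil\frac H\ell\Big\rceil\Big(1+\frac{\log(NdHA^\ell/\delta)}{\log\Lambda}\Big)+\log\frac1\delta\Big)$$

*rounds and $K=\lceil n/M\rceil$ episodes per agent per round, where*

$$n=O\Big(\frac{N^2}{\delta^2}\,d^6\,(HR\Lambda A^\ell)^4\log\frac{R|\mathcal F|}{\delta}\Big).$$

**Corollary 1** (Complexity of Algorithm 1). *Let $\delta=1/10$.*

1. *$O(dH\log(NdHA))$ rounds suffice with $\widetilde O(N^2)\,\mathrm{poly}(d,H,A)\log(2|\mathcal F|)$ episodes in total.*
2. *For $\gamma\in(0,1]$, $O(dH/\gamma)$ rounds suffice with $N^{2+\gamma}\,\mathrm{poly}(d,H,A,1/\gamma)\log(2|\mathcal F|)$ episodes in total.*
3. *If $M\ge(NdHA(1+\log|\mathcal F|))^C$, one can take $K=1$ and $T=R=O(d\lceil H/\log_AM\rceil)$.*

**Remark 1** (Interpretation of Theorem 1). Among classes with polynomial $d$ and $\log|\mathcal F|$, anything learnable from polynomially many episodes is learnable from polynomially many episodes in $O(dH)$ rounds. This covers the finite-state classes of [6, 7, 8], and any other tractable class, whatever the reason for its tractability. Higher accuracy and richer observations call for more agents but no more rounds.

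**Remark 2** (Infinite classes). Suppose every model of interest is within $\delta/(Rn+N)$ of a member of $\mathcal F$, in total variation and uniformly over policies. Coupling the episodes of the protocol, and those of $\mathsf L$, shows that Algorithm 1 is a $2\delta$-emulation on all these models. Rounding the transition and emission matrices gives such an $\mathcal F$ for all $S$-state POMDPs, with $\log|\mathcal F|=\widetilde O(HS(SA+|\mathcal O|))$. The bound on $R$ is unchanged.

### 4.2 A Matching Lower Bound

**Theorem 2** (Parallel time). *Let $S\ge3$, $\ell=\lceil\log_A(4MSH)\rceil$ and $H\ge4\ell$. There is a class of deterministic POMDPs with $S$ states, $A$ actions, $A+2$ observations and $\log|\mathcal F|\le SH\log A$ such that:*

1. *A sequential learner finds a policy of value $1$ in at most $SH$ episodes.*
2. *Every protocol with $M$ agents and $T\le SH/(32\ell)-2$ returns, on some instance, a policy of expected value at most $1/4$.*

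**Remark 3** (The price of hidden states). For $(SHA)^{C}\le M\le A^{cH}$, Theorem 2 matches Corollary 1(3). The worst-case parallel time for emulating polynomial-size learners on such classes is therefore $\Theta(SH/\log_AM)$. With observed states it is $O(H/\log_AM)$ by Proposition 1 below, and this order is already needed in MDPs [2, 3].

The bound is stated for $T$ because a single agent can always run $\mathsf L$ alone in one long round. If policies are fixed within each round, it also bounds $R$, with $MK$ in place of $M$.

### 4.3 The Limits of Linear Speedup

Linear speedup means that $MT$ stays proportional to $N$, up to problem-size and logarithmic factors. With observed states, this is compatible with few rounds for every learner. The following baseline uses the layerwise exploration of [2, 10].

**Proposition 1** (Observed states). *Suppose there are $S$ states and a known map recovers $s_h$ from $o_h$. Every $N$-episode learner can be $\delta$-emulated in $\lceil H/\ell\rceil$ rounds with $\widetilde O(NS^3A^{\ell+1}H^3/\delta)$ episodes per round, divided arbitrarily among the agents.*

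No such statement holds for hidden states, even if agents adapt between communications.

**Theorem 3** (No linear speedup in few rounds). *For all $m\ge3$ and $B\ge6$, there is a class of at most $2^{Bm}$ POMDPs with $2m$ states, two actions, horizon $4m+1$ and optimal value $1/2$ such that:*

1. *A sequential learner finds an optimal policy with probability $0.9$ in $N=B\lceil Bm4^m\log(10Bm)\rceil$ episodes.*
2. *Every protocol with*
$$R\le\frac{B}{300m},\qquad T\le\frac{B^24^m}{200},\qquad MT\le\frac{8^m}{1000m}$$
*has, on some instance, probability at most $1/4$ of returning a policy of value at least $1/4$.*

**Remark 4** (Speedup effect). Take $B=m^q$ for a constant $q\ge2$. Then $S,H=O(\log N)$, and $\log|\mathcal F|$ is polylogarithmic in $N$. A successful protocol with $o(\log^{q-1}N)$ rounds must have

$$T=\widetilde\Omega\big(\min\{N,\ N^{3/2}/M\}\big).$$

Since $q$ is arbitrary, no number of rounds polynomial in $S$, $A$, $H$ and $\log N$ guarantees more than polylogarithmic speedup from $\sqrt N$ agents. Guarantees such as those of [1] therefore cannot be extended to linear speedup over all learners on all POMDP classes with so few rounds.

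## 5 Proof Outline

Theorem 1 rests on two deterministic lemmas, proved in Appendix B. The first transfers agreement on splices to all covered behavior.

**Lemma 1** (Splicing inequality). *Let $f,g$ have rank at most $d$, let the pool have size $k$, and let $\lambda d\le1$. Suppose $\mathbb E\|P_f^\psi-P_g^\psi\|_1\le\epsilon_0$ for a random splice $\psi$. If $\pi$ is head-covered in $g$, then*

$$\sum_{\tau:\ (\pi,\tau)\text{ tail-covered in }f}|P_f^\pi(\tau)-P_g^\pi(\tau)|\le4Ld\Gamma^2\zeta,\qquad \zeta:=A^{2\ell}(3Lk^2\epsilon_0+6k\lambda d).$$

The asymmetry is what makes the lemma useful. Heads need to be covered only in the predicting model, which the server can arrange. Tails need to be covered only in the true model. Most of any large prediction error therefore lies on pairs that are novel for the *true* model. The second lemma shows that few such pairs can be added.

**Lemma 2** (Few novel pairs). *Among any $J$ pairs appended to a pool of size one, at most*

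$$\Psi:=\frac{2Ld\,\log(1+(J+1)/\lambda)}{\log\Lambda}$$

*are novel for $f$ at the time they are appended.*

By Lemma 1, each failed audit yields a novel pair with probability at least $1/2$. By Lemma 2, some audit soon succeeds, and the predictor can then replace the environment.

Both lower bounds use a chain of keys, each of which helps to read the next (Appendix C). For Theorem 2, hidden states let us pack order $SH/\ell$ locks that must be opened in sequence. For Theorem 3, the keys are stored in rare signals masked by noise, so the chain can be arbitrarily long without increasing the rank.

## 6 Conclusion and Future Work

The adaptivity needed to learn a POMDP is at most proportional to its rank times its horizon, and this is tight in the worst case. Hiding the state has two costs for parallel training: a factor $S$ in parallel time, and a polynomial loss in sample efficiency when rounds are few.

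We have not determined the exponent of the second cost, which lies between $3/2$ and $2$. The polynomial factors in Theorem 1 are not optimized, and particular classes may need fewer rounds. It also remains to find classes for which the predictor can be computed efficiently.

## References

[1] T. Zhang, S. Salgia, Y. Chi. Distributed policy optimization under partial observability: Tractability, linear speedup, and communication efficiency. Manuscript, 2024.

[2] Z. Zhang, Y. Jiang, Y. Zhou, X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. *NeurIPS*, 2022.

[3] I. Barnea, O. Levy, Y. Mansour. The horizon threshold in cooperative multi-agent reward-free exploration. arXiv:2602.01453, 2026.

[4] N. Rudin, D. Hoeller, P. Reist, M. Hutter. Learning to walk in minutes using massively parallel deep reinforcement learning. *CoRL*, 2022.

[5] A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.

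[6] Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.

[7] F. Chen, Y. Bai, S. Mei. Partially observable RL with B-stability. arXiv:2209.14990, 2022.

[8] J. Kwon, S. Mannor, C. Caramanis, Y. Efroni. RL in latent MDPs is tractable: Online guarantees via off-policy evaluation. *NeurIPS*, 2024.

[9] N. Xiong, Z. Wang, Z. Yang. A general framework for sequential decision-making under adaptivity constraints. arXiv:2306.14468, 2023.

[10] D. Qiao, M. Yin, M. Min, Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. *ICML*, 2022.

[11] J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, T.-Y. Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. *ICLR*, 2022.

[12] S. Salgia, Y. Chi. The sample-communication complexity trade-off in federated Q-learning. *NeurIPS*, 2024.

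[13] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 1987.

[14] A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. *JACM*, 2000.

[15] J. Balcázar, J. Díaz, R. Gavaldà, O. Watanabe. An optimal parallel algorithm for learning DFA. *COLT*, 1994.

[16] S. Kakade, A. Krishnamurthy, G. Mahajan, C. Zhang. Learning hidden Markov models using conditional samples. *COLT*, 2023.

[17] A. Liu, A. Moitra. Model stealing for any low-rank language model. arXiv:2411.07536, 2024.

[18] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.

[19] I. Oseledets, E. Tyrtyshnikov. TT-cross approximation for multidimensional arrays. *Linear Algebra and its Applications*, 2010.

[20] S. Singh, M. James, M. Rudary. Predictive state representations: A new theory for modeling dynamical systems. *UAI*, 2004.

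## A Preliminaries

The three facts below are standard. We include proofs to fix the constants.

### A.1 Maximum-volume Bases

Let $E$ be a space of real functions on $\mathcal Z^h$, of dimension $1\le e\le d$.

**Fact 1** (Barycentric spanner). *There is a sum $m(E)$ of $d$ policies such that $\|\phi\|_\psi\le\|\phi\|_{m(E)}$ for all policies $\psi$ and all $\phi\in E$. In particular, $\|\cdot\|_{m(E)}$ is a norm on $E$.*

*Proof.* Consider the functionals $\phi\mapsto\sum_z\psi(z)s(z)\phi(z)$, where $\psi$ is a policy and $s$ is a sign pattern. They form a compact set. They span $E^*$, because the uniform policy has full support. Choose $e$ of them with the largest absolute determinant, and let $\psi_1,\dots,\psi_e$ be their policies. By Cramer's rule, every functional in the set is a combination of these with coefficients in $[-1,1]$. Hence $\|\phi\|_\psi\le\sum_i\|\phi\|_{\psi_i}$. Add $d-e$ arbitrary policies. ∎

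For a norm $p$ on $E$, let $\Phi(p)=\max\{|\det(\phi_1,\dots,\phi_e)|:p(\phi_i)\le1\}$, computed in a fixed basis.

**Fact 2** (Auerbach basis).

1. *If $\|\cdot\|_w$ is a norm on $E$, there is a linear projection $\Pi$ from all functions on $\mathcal Z^h$ onto $E$ with $\|\Pi\phi\|_w\le d\|\phi\|_w$.*
2. *If $p\le p'$ are norms on $E$ and $p'(\phi)>\Gamma p(\phi)$ for some $\phi$, then $\Phi(p')\le(d/\Gamma)\Phi(p)$.*

*Proof.* (1) Take a maximizing basis $\phi_1,\dots,\phi_e$ for $\|\cdot\|_w$, with coordinate functionals $t_i$. Maximality gives $|t_i(\phi)|\le\|\phi\|_w$ on $E$. Extend each $t_i$ with the same bound by Hahn–Banach, and put $\Pi\phi=\sum_it_i(\phi)\phi_i$.

(2) Normalize $p(\phi)=1$ and expand $\phi$ in a maximizing basis for $p'$. Some coefficient exceeds $\Gamma/d$ in absolute value. Replacing that basis vector by $\phi$ multiplies the determinant by this coefficient, and all the vectors lie in the unit ball of $p$. ∎

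### A.2 Maximum Likelihood

**Fact 3.** *Collect $n$ episodes from $f\in\mathcal F$ with independent policies drawn from a law $\xi$. Let $\mathcal B$ be the set of models whose log-likelihood is within $\beta$ of the maximum. With probability at least $1-2|\mathcal F|e^{-\beta}$, we have $f\in\mathcal B$, and every $g\in\mathcal B$ satisfies $\mathbb E_{\pi\sim\xi}\|P_g^\pi-P_f^\pi\|_1\le\sqrt{12\beta/n}$.*

*Proof.* Let $Y_g=\sum_i\log(g(\tau_i)/f(\tau_i))$ and $\Delta_g=\mathbb E_\xi[1-\sum_\tau(P^\pi_f(\tau)P^\pi_g(\tau))^{1/2}]$. Then $\mathbb Ee^{Y_g}\le1$ and $\mathbb Ee^{Y_g/2}\le e^{-n\Delta_g}$. By Markov's inequality and a union bound, with the stated probability all $g$ satisfy $Y_g\le\beta$ and $Y_g/2\le\beta-n\Delta_g$.

The first inequality gives $f\in\mathcal B$. For $g\in\mathcal B$ we have $Y_g\ge-\beta$, so $n\Delta_g\le3\beta/2$. Conclude using $\|p-q\|_1^2\le8(1-\sum\sqrt{pq})$ and Jensen's inequality. ∎

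## B Analysis of Algorithm 1

### B.1 Proof of Lemma 1

Write $u_j=u_j^g$ and $v_j=v_j^f$. For $0\le i\le i'\le\min(i+2,L)$, define a weight on trajectories by $\omega_{i,i'}(x\sigma y)=u_i(x)v_{i'}(y)$. Here $x$ ends at cut $i$ and $y$ starts at cut $i'$.

**Step 1: agreement on the weights.** We claim that

$$\|f-g\|_{\omega_{i,i'}}\le\zeta.\tag{2}$$

Expand $\omega_{i,i'}$ into products of a head and a tail. Each product is at most $A^{2\ell}$ times the policy that plays the head, then uniform actions, then the tail. The $k^2$ products from the pool are splices, and their $\ell_1$ errors sum to at most $3Lk^2\epsilon_0$. The other products have total coefficient $(k+\lambda d)^2-k^2\le3k\lambda d$, and each has $\ell_1$ error at most $2$. This proves (2).

**Step 2: hybrids.** For $0<j<L$, put $u_j^+(x\sigma)=u_j(x\sigma)+u_{j-1}(x)$, where $\sigma$ is the $j$-th block. This weight defines a norm on $\mathcal C_j(g)$. Let $\Pi_j$ be the projection onto $\mathcal C_j(g)$ from Fact 2(1). Define functions on trajectories by

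$$F_0=f,\qquad F_j(\cdot\,y)=\Pi_jf(\cdot\,y)\quad(0<j<L),\qquad F_L=g.$$

At cut $j$, the columns of $F_j$ lie in $\mathcal C_j(g)$. Its rows lie in $\mathcal R_j(f)$, because applying one linear map to every column forms linear combinations of rows. Both statements also hold for $j=0$ and $j=L$, since $\mathcal C_0(g)=\mathcal R_L(f)=\mathbb R$.

Since $\Pi_j$ fixes the columns of $g$, for every $y$ we have

$$\|(F_j-g)(\cdot\,y)\|_{u_j^+}\le d\,\|(f-g)(\cdot\,y)\|_{u_j^+}.$$

Take $i'\in\{j,j+1\}$. Multiply by $v_{i'}$, evaluated on the part of $y$ after cut $i'$, and sum over $y$. By (2),

$$\|F_j-g\|_{\omega_{j-1,i'}}+\|F_j-g\|_{\omega_{j,i'}}\le2d\zeta.\tag{3}$$

Let $D_j=F_j-F_{j-1}$ for $1\le j\le L$. Apply (3) with $i'=j$ to both $F_j$ and $F_{j-1}$. At the endpoints, use (2) for $F_0-g$ and note that $F_L-g=0$. This gives

$$\|D_j\|_{\omega_{j-1,j}}\le4d\zeta.\tag{4}$$

**Step 3: change of policy.** Write $\tau=x\sigma y$, with $\sigma$ the $j$-th block. Fixing $\sigma$ maps $\mathcal C_j(g)$ into $\mathcal C_{j-1}(g)$ and maps $\mathcal R_{j-1}(f)$ into $\mathcal R_j(f)$, as one checks on the spanning columns and rows. Hence

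$$D_j(\cdot\,\sigma y)\in\mathcal C_{j-1}(g),\qquad D_j(x\sigma\,\cdot)\in\mathcal R_j(f).$$

Let $\mathcal T$ be the set of $\tau$ for which $(\pi,\tau)$ is tail-covered in $f$. If $x\sigma$ is a prefix of some member of $\mathcal T$, then $\|D_j(x\sigma\,\cdot)\|_{\pi_{|x\sigma}}\le\Gamma\|D_j(x\sigma\,\cdot)\|_{v_j}$. Using $\pi_{\le j}(x\sigma)\le\pi_{\le j-1}(x)$ and then head coverage in $g$, we obtain

$$\sum_{\tau\in\mathcal T}\pi(\tau)|D_j(\tau)|\le\Gamma\sum_{\sigma,y}v_j(y)\sum_x\pi_{\le j-1}(x)|D_j(x\sigma y)|\le\Gamma^2\|D_j\|_{\omega_{j-1,j}}.$$

Since $g-f=\sum_jD_j$, the lemma follows from (4). ∎

### B.2 Proof of Lemma 2

Let $E$ be one of the $2L$ spaces in Definition 3 for the model $f$. Let $p$ be the norm on $E$ given by the corresponding weight $u_j^f$ or $v_j^f$. Appending a pair can only increase $p$, and by Fact 1,

$$\lambda\|\cdot\|_{m(E)}\le p\le(J+1+\lambda)\|\cdot\|_{m(E)}.$$

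Thus $\Phi(p)$ never increases, and it falls in total by a factor of at most $(1+(J+1)/\lambda)^d$. Appending a novel pair increases one of these norms by a factor greater than $\Gamma$ in some direction. By Fact 2(2), the corresponding $\Phi$ falls by a factor of at least $\Gamma/d=\Lambda$. Summing over the $2L$ spaces gives the bound. ∎

### B.3 Proof of Theorem 1

**Parameters.** From (1), $1+(J+1)/\lambda\le800J^2\Lambda^2G^4$ and $J\le4CG^2$. Since $G\ge2$,

$$\Psi=O\big(\log(2C)\cdot dL(1+\log G/\log\Lambda)\big).$$

A large universal $C$ therefore ensures $J\ge4\Psi$ and $J\ge8\log(4/\delta)$. We take $R=2J$, and the stated bounds on $R$ and $n$ follow from (1). For $k\le J$ we have $\zeta\le A^{2\ell}\alpha$, so the right side of Lemma 1 is at most $\eta/4$. Also $\epsilon_0\le\eta/4$.

Apply Fact 3 to each round, conditionally on the past. Call a round *good* if its conclusion holds, in which case the error is at most $\epsilon_0$. All rounds are good with probability at least $1-\delta/4$.

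**A passed audit gives an emulation.** Suppose the audit round of iteration $k$ is good and $e_k\le\eta$. Then $\mathbb E_{\nu_k}\|Q_k^\pi-P_f^\pi\|_1\le5\eta/4$. Couple a run of $\mathsf L$ against $Q_k$ with a run on $f$, using the same random bits and a maximal coupling in each episode until the runs differ. They differ with probability at most

$$\frac N2\,\mathbb E_{\pi\sim\nu_k}\|Q_k^\pi-P_f^\pi\|_1\le\frac\delta2.$$

**A failed audit makes progress.** Suppose both rounds of iteration $k$ are good and $e_k>\eta$. If $\pi$ is not head-covered in $f$, every pair $(\pi,\tau)$ is novel for $f$. If $\pi$ is head-covered in $f$, then $f\in\mathcal B_k$ is eligible in step 2. So $\pi$ is head-covered in $g_k(\pi)\in\mathcal B_k$, and Lemma 1 applies. Therefore

$$\mathbb E_{\pi\sim\nu_k}\sum_{\tau:\ (\pi,\tau)\text{ not novel for }f}|Q_k^\pi(\tau)-P^\pi_{\hat f_k}(\tau)|\le\frac\eta4+\epsilon_0<\frac{e_k}2.$$

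The pair drawn in step 5 is thus novel with conditional probability at least $1/2$.

**Termination.** Let $I_k=1$ if iteration $k$ appends a novel pair, or if by its step 4 the algorithm has returned or some round was not good. Otherwise let $I_k=0$. Then $\mathbb P(I_k=1\mid I_1,\dots,I_{k-1})\ge1/2$.

If all rounds are good and no iteration returns, Lemma 2 gives $\sum_kI_k\le\Psi\le J/4$. By the Azuma–Hoeffding inequality, this has probability at most $e^{-J/8}\le\delta/4$. The total variation error is at most $\delta/2+\delta/4+\delta/4=\delta$. ∎

### B.4 Proof of Corollary 1

For (1), take $\ell=1$ and $\Lambda=2$. For (2), take $\ell=1$ and $\Lambda=2G^{\gamma/4}$.

For (3), take $\ell=\min\{H,\lfloor(\log_AM)/20\rfloor\}$ and $\Lambda=M^{1/20}$. For large $C$ we have $\ell\ge1$ and $G\le M$, so $R=O(dL)$. Moreover, $n\le M^{2/5}\,\mathrm{poly}(N,d,H,\log|\mathcal F|)\le M$. ∎

## C Lower Bounds

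In both proofs we draw the instance at random and bound the average performance.

### C.1 Proof of Theorem 2

**Construction.** There are $S'=\lfloor(S-1)/2\rfloor\ge S/4$ tracks. Each has an idle state and an active state, and there is one absorbing dead state.

The first $\ell$ actions spell the name of a track and lead to its idle state. An invalid name leads to the dead state. This uses at most $S'+1$ states per step, and it is possible because $A^\ell\ge S'$.

Then come $b=\lfloor(H-\ell)/(2\ell+1)\rfloor\ge H/(8\ell)$ segments of $2\ell+1$ steps. Each pair of a track and a segment is a *lock*. Number the locks $1,\dots,B$, where $B=S'b\ge SH/(32\ell)$. Lock $j$ has a key $w_j\in[A]^\ell$. The key $w_1$ is public, and the others are independent and uniform.

The first action of a segment either keeps an idle agent idle for that segment or makes it active. An active agent must play the lock's key in the next $\ell$ steps, or it dies. If it opens lock $j<B$, the last $\ell$ observations of the segment spell $w_{j+1}$. If it opens lock $B$, it receives reward $1$. In either case it then dies. All other observations are blank.

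A sequential learner opens the locks in order and knows $w_B$ after $B-1\le SH$ episodes. Also $\log|\mathcal F|\le B\ell\log A\le SH\log A$.

**Analysis.** Let the agents share all data after every episode, which can only help. Call their $t$-th episodes *tick* $t$. Treat one evaluation episode of the returned policy as tick $T+1\le B-1$.

Consider a modified experiment in which locks $j>t$ never open at tick $t$. Its evaluation reward is zero. It agrees with the real experiment until some episode at a tick $t$ plays the correct key of a lock $j>t$.

In the modified experiment, the data before tick $t$ depend only on $w_1,\dots,w_t$. An episode attempts at most one lock and sees only blanks until the attempt is over. Each episode therefore causes a disagreement with probability at most $A^{-\ell}$. The expected value of the returned policy is at most $(MT+1)A^{-\ell}\le1/4$. ∎

### C.2 Proof of Theorem 3

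**Construction.** Let $W=2^m$ and $\rho=W^{-2}$. Put $w_0=0^m$, and draw $w_1,\dots,w_B$ independently and uniformly from $\{0,1\}^m$. An episode has three parts.

1. A hidden index $i\in[m]$ is drawn uniformly. The agent plays $a\in\{0,1\}^m$ while seeing blanks, and the state records $(i,a_i)$.
2. The state emits a symbol $(j,w,k,b)\in[B]\times\{0,1\}^m\times[m]\times\{0,1\}$. With probability $1-\rho$ it is *noise*, uniform subject to $w[i]\ne a_i$. With probability $\rho$ it is a *signal*: $j$ and $k$ are uniform, $w=w_{j-1}$, and $b=w_j[k]$.
3. If the next $3m$ actions spell $w_{B-2}w_{B-1}w_B$, the last observation carries reward $1$ with probability $1/2$. Otherwise there is no reward. The intermediate observations are blank.

This uses $2m$ states and $4m+1$ steps. Given $a$, the noise has law

$$\mu_a(j,w,k,b)=\frac{\mathrm{dist}(w,a)}{Bm^2W},$$

where dist is Hamming distance. Let $s_j$ be the uniform law on the $m$ signals with index $j$. The symbol has law $P_a=(1-\rho)\mu_a+\frac\rho B\sum_js_j$.

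**The sequential learner.** Noise never has $w=a$. A learner that knows $w_{j-1}$ and plays $a=w_{j-1}$ therefore recognizes the signals with index $j$. It sees each bit of $w_j$ with probability $\rho/(Bm)$ per episode. Spending $\lceil(Bm/\rho)\log(10Bm)\rceil$ episodes on each key recovers all $Bm$ bits with probability at least $0.9$.

**A modified experiment.** Give each agent a *level*, initially $0$. At each communication, raise all levels to their maximum. An episode started at level $B-3$ is real and leaves the level unchanged. An episode started at level $p\le B-4$ is modified as follows.

- A signal with index $j\le p$ is kept.
- A signal with index $p+1$ is kept only if $a=w_p$, and the level then rises to $p+1$.
- Every other signal is replaced by a draw from $\mu_a$.
- No reward is paid.

An agent's *view* consists of the protocol's random bits, the shared data and its own data. The level is a function of the view, because it rises exactly when the symbol begins with $(p+1,a)$. Suppose a view, possibly ending in mid-episode, has level $p$ and contains only modified episodes. Its likelihood then depends only on $w_1,\dots,w_p$. Consequently,

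$$\text{given such a view, }w_{p+1},\dots,w_B\text{ are independent and uniform.}\tag{5}$$

**The two experiments are close.** Consider a modified episode at level $p$, and let $I$ be the set of indices whose signals are replaced. Its symbol law $P'_a$ satisfies $P'_a-P_a=\frac\rho B\sum_{j\in I}(\mu_a-s_j)$. The $s_j$ have disjoint supports and $P_a\ge\mu_a/2$. Hence

$$D_{KL}(P'_a\|P_a)\le\chi^2(P_a'\|P_a)\le4\rho^2+\frac{2\rho^2}{B^2}\sum_{j\in I}\sum_z\frac{s_j(z)^2}{P_a(z)}.$$

If $a\ne w_{j-1}$, then $P_a\ge1/(2Bm^2W)$ on the support of $s_j$, so the inner sum is at most $2BmW$. If $a=w_{j-1}$, it is at most $B/\rho$. For $j\in I$, the second case requires $j\ge p+2$, and then it has probability $1/W$ by (5).

The reward adds $\log2$ to the divergence when the last three keys are played correctly. By (5), this has probability $W^{-3}$. The expected divergence per episode is therefore at most

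$$4\rho^2+4\rho^2mW+\frac{2\rho}W+\frac{\log 2}{W^{3}}\le\frac{6m}{W^3}.$$

By the chain rule, the divergence of the modified experiment from the real one, jointly with the keys, is at most $6mMT/W^3\le0.006$. By Pinsker's inequality, their total variation distance is at most $0.06$.

**The modified experiment fails.** Each episode raises its agent's level with conditional probability at most $\rho/B$. The gain $X$ of one agent in one round thus satisfies $\mathbb Ee^X\le e^{2K\rho/B}$. By Jensen's inequality, the largest gain among $M$ agents has mean at most $\log M+2K\rho/B$. Since $\log M\le3m$, the expected final level is at most

$$R\log M+2T\rho/B\le B/50.$$

As $B-3\ge B/2$, the final level reaches $B-3$ with probability at most $0.04$.

Otherwise, (5) shows that the last three keys are uniform given the final view. In a real episode of the returned policy, with probability $1-\rho$ the symbol is noise, whose law does not involve the keys. The policy's expected value is then at most $(\rho+W^{-3})/2$. By Markov's inequality, its value is at least $1/4$ with probability at most $2(\rho+W^{-3})\le0.04$.

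The success probability in the real experiment is at most $0.06+0.04+0.04<1/4$. ∎

## D Proof of Proposition 1

Add a dummy step $0$ with one state and one action. For $0\le h<H$, each *cell* $(h,s,a)$ has a fixed law for the next observation, and that observation determines the next state. A *link* is a cell together with a next state. Split these $H$ steps into blocks of length at most $\ell$ and handle one block per round. Each round plays $n$ *planning* episodes and $n$ independent *storage* episodes, with the same policy distribution.

**Exploration.** Put $b=CH^2\log(SAHn/\delta)$. A link is *known* if it occurs at least $b$ times in the planning episodes of its round. Let $p(h,s)$ be the largest probability with which any policy reaches $s$ at step $h$ through known links only.

By Bernstein's inequality and a union bound over links and counts, with probability at least $1-\delta/4$ every known link has an empirical transition probability within a factor $e^{\pm1/H}$ of the truth. Planning with these estimates then gives a policy that reaches $(h,s)$ with probability at least $e^{-2}p(h,s)$.

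In the round for a block starting at step $h_0$, each episode picks $s_0$ uniformly, follows this policy for $(h_0,s_0)$, and then plays uniform actions. Decomposing over the state at step $h_0$ shows that every cell of the block is visited with probability at least $p(h,s)/\Xi$, where $\Xi=e^2SA^\ell$. By Chernoff bounds, the following two statements hold except with further probability $\delta/4$.

- Every unknown link satisfies $p(h,s)\,\mathbb T_h(s'|s,a)\le2\Xi b/n$.
- Every cell with $p(h,s)\ge2\Xi b/n$ has at least $np(h,s)/(2\Xi)$ stored observations.

**Emulation.** The server runs $\mathsf L$ and answers each visit to a cell with that cell's next unused stored observation. Condition on all planning data, and extend the stored lists to infinite independent sequences. The run on the infinite sequences has exactly the true law. It agrees with the server's run unless a stored list is exhausted.

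That run crosses an unknown link, or enters a cell with $p(h,s)<2\Xi b/n$, with probability at most $4NHS^2A\Xi b/n$. For any other cell, the expected number of visits through known links is at most $Np(h,s)$. By Markov's inequality, this number exceeds $np(h,s)/(2\Xi)$ with probability at most $2N\Xi/n$. A union bound over cells shows that

$$n=O(NHS^2A\Xi b/\delta)=\widetilde O(NS^3A^{\ell+1}H^3/\delta)$$

makes the total failure probability at most $\delta$. ∎
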